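\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{hyp}{Hypothesis G}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Certified dispersion of uniformly distributed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n=\lfloor d^\kappa\rfloor$ independent uniform points in $[0,1]^d$ with
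$\kappa>1$, the largest empty axis-parallel box has expected volume
$d^{1-\kappa+o(1)}$. We determine how much of this can be verified from the
sample by sum-of-squares certificates. If $|\kappa-m|<1/2$ for an integer $m$,
then the expectation of the best bound with a certificate of order $r$ tends to
the constant $\e^{-L_m}$ as $d\to\infty$, for all $r$ between $2m-1$ and a small
power of $d$. Here $L_1=1$, $L_2=2$, \dots\ are the sifting limits in a model
problem of Selberg. An explicit polynomial-time test verifies every larger
constant with high probability. For fixed $\eps<1/\e$ and large fixed $r$, the
number of random points needed to certify dispersion $\eps$ therefore grows like
$d$ to the power $\log(1/\eps)+O(\sqrt{\log(1/\eps)})$, although $O(d)$ points
achieve this dispersion. Assuming that Goldreich's generator is pseudorandom, we
also show that no polynomial-time test of any kind verifies a bound $d^{-\eta}$,
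$\eta>0$, for polynomially many random points.
\end{abstract}

\noindent{\bf Classification. Primary: 65Y20; Secondary: 11N35, 52B55, 60D05, 68Q17.}

\section{Introduction and main results}

The dispersion of $x_1,\dots,x_n\in[0,1]^d$ is the number
\[
 \disp(x_1,\dots,x_n):=\sup\{\lambda_d(B)\mid x_1,\dots,x_n\notin B\},
\]
where $\lambda_d$ is the volume and $B=I_1\times\dots\times I_d$ runs through
the products of subintervals of $[0,1]$. We call $I_1,\dots,I_d$ the sides of
the box $B$. Let $X_1,X_2,\dots$ be independent and uniformly distributed on
$[0,1)^d$. Such points are likely to have small dispersion. Our question is how
many of them are needed before this can be \emph{verified} for the sample at hand.

The dispersion itself is well understood. For fixed small $\eps$, the least
size of a point set with dispersion at most $\eps$ is of order $\log d$, see
\cite{AHR17,Sos18}. Wengiel \cite{Wen26} recently determined this size up to a
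factor $O(\log d)$ for all $\eps\le1/4$. For random points, Hinrichs, Krieg,
Kunsch and Rudolf \cite{HKKR20} proved that
\begin{equation}\label{eq:HKKR}
 \frac{d}{2\e n}\le \E\disp(X_1,\dots,X_n)\le\frac{9d}{n}\log\Big(\frac{\e n}{d}\Big)
 \qquad\text{for } n>d .
\end{equation}
Thus the required number of random points is linear in $d$. Litvak and Livshyts
\cite{LL22} improved the dependence on $\eps$ in the upper bound for this number.

An efficient test that accepts only sets of small dispersion, and accepts most
random sets, would turn \eqref{eq:HKKR} into a construction with a guarantee:
draw samples until one is accepted. For the star discrepancy, this idea and its
difficulties are discussed in \cite{DGW14}. The known exact algorithms for the
dispersion take time exponential in $d$, see \cite{Cha21}, and the problem is
hard in the worst case \cite{GKWW12}. This says nothing about approximate bounds
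for random points, and we know of no earlier result on that problem in high dimension.

To obtain an unconditional answer we specify what counts as a verification. Let
$d\ge2$ and let $M$ be the least power of two with $M\ge d^2$. A \emph{grid box}
has sides $[a,b)$ with $a<b$ in $\{0,1/M,\dots,1\}$. Let $\Gamma_\eps$ be the
set of grid boxes of volume larger than $\eps$. A real function of a grid box
has \emph{order} at most $r$ if it is a sum of functions that depend on at most
$r$ sides each. An \emph{axiom at} $x=(x^{(1)},\dots,x^{(d)})$ is a real
function $f$ of a grid box $B$ that depends only on the multiset
\[
 \big\{\big(|I_j|,\one_{I_j}(x^{(j)})\big)\;\big|\; j=1,\dots,d\big\}
\]
and satisfies $f(B)\ge0$ whenever $x\notin B$. A \emph{certificate of order $r$}
for the bound $\eps$ is an identity
\begin{equation}\label{eq:cert}
 \sum_l f_l(B)\,s_l(B)^2=-1\qquad\text{for all } B\in\Gamma_\eps ,
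\end{equation}
where the sum is finite, each $f_l$ is an axiom at one of $x_1,\dots,x_n$, and
each $s_l$ has order at most $r$. We define the \emph{certified dispersion} by
\[
 \disp^{(r)}(x_1,\dots,x_n):=\inf\{\eps\in(0,1]\mid
 \text{a certificate of order $r$ for $\eps$ exists}\}.
\]
It does not increase when $r$ grows or points are added. The left-hand side of
\eqref{eq:cert} is nonnegative for an empty box, and shrinking a box to the grid
costs at most $2d/M$ in volume. Hence
\begin{equation}\label{eq:sound}
 \disp(x_1,\dots,x_n)\le\disp^{(r)}(x_1,\dots,x_n)+2/d .
\end{equation}
For $r=d$ nothing is lost: the axioms $-\one_B(x_i)$ and the indicator
functions of single boxes give $\disp^{(d)}\le\disp$.

This is a generous form of the sum-of-squares, or Lasserre, hierarchy of
semidefinite programs. The natural integer program for a large empty box has a
$0/1$ variable for each possible side in each coordinate, and the linear constraints
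\[
 \sum_{j=1}^d\big(1-\one_{I_j}(x_i^{(j)})\big)\ge1\quad(i=1,\dots,n),
 \qquad \sum_{j=1}^d\log|I_j|\ge\log\eps .
\]
On $\Gamma_\eps$ each of them is given by an axiom. So every Lasserre refutation
by squares of polynomials of degree $r$ is a certificate of order $r$.

The answer involves constants from sieve theory. A \emph{sieve polynomial} is a
real polynomial $\theta$ with $\theta(y)\le0$ for all $y\in\N=\{1,2,\dots\}$.
With $Y_L$ denoting a Poisson variable of mean $L$, put
\[
 L_m:=\sup\{L>0\mid \E\,\theta(Y_L)>0
 \text{ for a sieve polynomial $\theta$ of degree at most } 2m-1\}.
\]
These are the sifting limits of Selberg's model problem \cite{Sel91,Bra17}. They satisfy
\begin{equation}\label{eq:Lm}
 L_1=1,\qquad L_2=2,\qquad m\le L_m\le m+2\sqrt{m-1}.
\end{equation}
Below, ``with high probability'' means with probability tending to one as $d\to\infty$.

\begin{thm}\label{thm:main}
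Let $m\in\N$ and $\kappa>1$ with $|\kappa-m|<1/2$, and let $n=\lfloor d^\kappa\rfloor$.
\begin{enumerate}
\item[(a)] There is a $c>0$ such that, for any $r=r(d)$ with $2m-1\le r\le d^c$,
\[
 \lim_{d\to\infty}\E\disp^{(r)}(X_1,\dots,X_n)=\e^{-L_m}.
\]
\item[(b)] For every fixed $\eps>\e^{-L_m}$ there is a deterministic test with
running time $d^{O(m)}$ that accepts only $n$-point sets of dispersion at most
$\eps$, and that accepts $X_1,\dots,X_n$ with high probability.
\end{enumerate}
\end{thm}

For example, $d^2$ random points have expected dispersion $O(\log(d)/d)$, but
the best bound that can be certified tends to $\e^{-2}$. The theorem also
determines the growth of the inverse
\[
 N^{(r)}(\eps,d):=\inf\{n\in\N\mid\E\disp^{(r)}(X_1,\dots,X_n)\le\eps\}.
\]

\begin{cor}\label{cor:inverse}
Fix $\eps\in(0,1/\e)$ such that $L:=\log(1/\eps)$ is none of the numbers
$L_1,L_2,\dots$, and let $m$ be the least integer with $L_m>L$. Then
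$L-2\sqrt L<m<L+1$, and for every fixed $r\ge2m-1$,
\[
 N^{(r)}(\eps,d)=d^{\,m-1/2+o(1)}\qquad\text{as } d\to\infty .
\]
\end{cor}

Indeed, apply Theorem~\ref{thm:main} with $\kappa$ slightly above and slightly
below $m-1/2$, and use monotonicity in $n$. The bounds on $m$ follow from
\eqref{eq:Lm} and $L_{m-1}<L<L_m$.

So $d^{1+o(1)}$ points suffice for $\eps>1/\e$, by the case $m=1$ of the
theorem. The exponent jumps to $3/2$ on $\e^{-2}<\eps<\e^{-1}$ and then climbs
through the half-integers. By monotonicity in $\eps$, it is $L+O(\sqrt L)$ at
the excluded values of $\eps$ as well. Table~\ref{tab} compares this with the
earlier results.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Points & Requirement & Number of points\\
\midrule
\cite{AHR17,Sos18} & best possible & $\disp\le\eps$ & $\Theta(\log d)$\\
\cite{HKKR20} & i.i.d.\ uniform & $\E\disp\le\eps$ & $\Theta(d)$\\
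Corollary~\ref{cor:inverse} & i.i.d.\ uniform & $\E\disp^{(r)}\le\eps$ & $d^{\,m-1/2+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Dependence on $d$ for fixed small $\eps$. In the last row, $\eps$, $m$
and $r$ are as in Corollary~\ref{cor:inverse}, so $m$ is close to $\log(1/\eps)$.}
\label{tab}
\end{table}

For arbitrary polynomial-time tests we prove a weaker lower bound under a
hypothesis from cryptography, the pseudorandomness of Goldreich's generator \cite{Gol00}.

\begin{hyp}
For all $s>1$ and $\delta>0$ there are $k\in\N$ and $P\colon\{0,1\}^k\to\{0,1\}$
with the following property. Let $z\in\{0,1\}^N$ be uniform, and let $T_i$,
$i\le N^s$, be independent uniform $k$-tuples of distinct elements of
$\{1,\dots,N\}$. Then, for every family of circuits of polynomial size and all
large $N$, the acceptance probability on the list $(T_i,P(z_{T_i}))_i$ changes
by at most $\delta$ when the labels $P(z_{T_i})$ are replaced by independent fair bits.
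\end{hyp}

This is the assumption used in \cite{DV21}, with circuits in place of algorithms
and an arbitrary constant in place of $\delta=1/3$. Evidence for it, and
stronger forms, can be found in \cite{App13,AL16}. Our algorithms access points
through the binary digits of their coordinates.

\begin{thm}\label{thm:hard}
Assume Hypothesis G. Let $\kappa>1$, $\eta>0$ and $n=\lfloor d^\kappa\rfloor$. If
a polynomial-time test accepts only $n$-point sets of dispersion at most
$d^{-\eta}$, then the probability that it accepts $X_1,\dots,X_n$ tends to zero
as $d\to\infty$.
\end{thm}

In particular, under Hypothesis G no estimate $Cd^an^{-b}$ with $b>0$, let
alone \eqref{eq:HKKR}, can be verified in polynomial time for all polynomial
sample sizes.

The closest earlier work concerns random constraint satisfaction problems.
Allen, O'Donnell and Witmer \cite{AOW15} and Kothari, Mori, O'Donnell and Witmer
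\cite{KMOW17} showed that their refutation is governed by the existence of
$t$-wise uniform distributions on the solutions of a single constraint. We follow
this principle. It is also classical that $O(\log(1/\eps))$-wise independence
determines the measure of a box up to $\eps$, see \cite{EGLNV98}. In our problem,
however, every point constrains all $d$ sides, the side lengths vary over many
scales, and the volume couples them. The main new step in the upper bound is a
Poisson coupling that makes one sieve polynomial work, without loss, for boxes of
every shape. A weighted Haar expansion then keeps the effective dimension near
$d$. For the lower bound we find a sparse system of constraints inside the
problem, for which the same constant $L_m$ is critical.

Sections~\ref{sec:main} and~\ref{sec:hard} contain the proofs of the two
theorems, and Section~\ref{sec:notes} collects variants and open questions.
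We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or the spectral norm.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Since $0\le\disp^{(r)}\le1$, part (a) follows from two statements that we prove
to hold with high probability. A certificate of order $2m-1$ exists for each
fixed $\eps>\e^{-L_m}$, and none of order at most $d^c$ exists for fixed
$\eps<\e^{-L_m}$. Part (b) is obtained along with the first statement.

\subsection{Sieve polynomials}

For a sieve polynomial $\theta\ne0$, the function
\begin{equation}\label{eq:mono}
 L\mapsto\e^L\,\E\,\theta(Y_L)=\theta(0)-\sum_{y\ge1}|\theta(y)|\frac{L^y}{y!}
\end{equation}
is strictly decreasing on $[0,\infty)$. The next lemma is known in sieve theory.
The lower bound in \eqref{eq:Lm} is due to Selberg \cite{Sel91} and the upper
bound to Brady \cite{Bra17}. We include the short proofs.

\begin{lem}\label{lem:sieve}
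If $\theta\ne0$ is a sieve polynomial of degree at most $2m$ with
$\E\,\theta(Y_L)\ge0$, then $L\le L_m$. Moreover, \eqref{eq:Lm} holds.
\end{lem}

\begin{proof}
The sieve polynomials up to a given degree form a closed convex cone without
lines. So each of them is a finite sum of extreme ones. Suppose that $\theta$
has fewer than $\deg\theta$ distinct zeros in $\N$, and let $Q$ be the product
of the corresponding linear factors. Then $Q/\theta$ is bounded on the rest of
$\N$. Hence $\theta\pm\delta Q$ are sieve polynomials for small $\delta$, and
$\theta$ is not extreme. Up to a positive factor, an extreme polynomial is
therefore of the form $-\prod_{i=1}^\ell(y-a_i)$ with $a_1<\dots<a_\ell$ in $\N$.

If $\ell$ is even, this polynomial is negative at $0$ and has negative
expectation. If $\ell$ is odd, it is positive on
$(-\infty,a_1),(a_2,a_3),\dots$, so these intervals miss $\N$. It then equals
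\begin{equation}\label{eq:extreme}
 (1-y)f(y)f(y-1),\qquad f(y)=\prod_{i\le(\ell-1)/2}(y-a_{2i}).
\end{equation}
In the first claim, some extreme summand of $\theta$ has nonnegative
expectation, and thus odd degree at most $2m-1$. By \eqref{eq:mono} its
expectation is positive for every smaller $L$. This gives $L\le L_m$.

The Charlier polynomials $C_j(y)=\sum_i\binom ji\binom yi\,i!\,(-L)^{-i}$ are
orthogonal for the law of $Y_L$, with squared norm $j!/L^j$. If $L<m$, then
$C_m(0)=1$ and $C_m(1)=1-m/L<0$, so $C_m(y)=(y-y_0)g(y)$ with $0<y_0<1$. By
orthogonality, the sieve polynomial $(1-y)g(y)^2$ has expectation
$(1-y_0)\E\,g(Y_L)^2>0$. Thus $L_m\ge m$.

The operator $\Delta f=f(\cdot+1)-f$ satisfies $\Delta C_j=-(j/L)C_{j-1}$. On
polynomials of degree below $m$, its norm in $L_2$ of the law of $Y_L$ is
therefore $\sigma=\sqrt{(m-1)/L}$. Let $\sqrt L\ge1+\sqrt{m-1}$. By the identity
$\E[Y_Lg(Y_L)]=L\,\E\,g(Y_L+1)$, the expectation of \eqref{eq:extreme} with
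$\deg f<m$ is
\[
 \ip{f}{(1+\Delta)^{-1}f}-L\ip{f}{(1+\Delta)f}
 \le\Big(\frac1{1-\sigma}-L(1-\sigma)\Big)\ip ff\le0 .
\]
Hence $L_m\le(1+\sqrt{m-1})^2=m+2\sqrt{m-1}$, and in particular $L_1=1$.
Finally, for $L=2$ the polynomials $1-y$ and $(1-y)(y-a)(y-a-1)$, $a\in\N$, have
the expectations $-1$ and $-(a-3)(a-4)\le0$. So $L_2=2$.
\end{proof}

\subsection{The upper bound}

Put $k=2m-1$ and $h=m-1$. Fix $\eps\in(\e^{-L_m},1)$ and let $L_*=\log(1/\eps)$.
By \eqref{eq:mono} there are a sieve polynomial $\theta$ of degree at most $k$
and a $\gamma\in(0,1]$ with
\begin{equation}\label{eq:gamma}
 \E\,\theta(Y_L)\ge\gamma\qquad\text{for } 0\le L\le L_* .
\end{equation}
All points in this subsection lie in $[0,1)^d$.

\subsubsection{One axiom for boxes of all shapes}

For a side $I$ and $l\in\N$, put
\[
 w_l(I):=\frac{(\log|I|)^l}{l!\,(1-|I|)},\qquad\text{and } w_l(I):=0\text{ if }|I|=1.
\]
The inequality $\mu/(1-\e^{-\mu})\le1+\mu$ gives $|w_l(I)|\le(1+L_*)^l$ whenever $|I|\ge\eps$.

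\begin{lem}\label{lem:axiom}
There are polynomials $\beta_{\mathbf l}$, depending only on $\theta$ and indexed
by the tuples $\mathbf l=(l_1,\dots,l_s)\in\N^s$ with $s\ge1$ and
$l_1+\dots+l_s\le k$, such that the following holds. With $L=-\log\lambda_d(B)$, let
\[
 F(x,B):=\E\,\theta(Y_L)+\sum_{\mathbf l}\beta_{\mathbf l}(L)
 \sum_{\substack{j_1,\dots,j_s\\ \text{distinct}}}\ \prod_{\nu=1}^s
 w_{l_\nu}(I_{j_\nu})\big(\one_{I_{j_\nu}}(x^{(j_\nu)})-|I_{j_\nu}|\big).
\]
Then $-F(x,\cdot)$ is an axiom at $x$.
\end{lem}

\begin{proof}
The required symmetry is clear. Let $Z_1,\dots,Z_d$ be independent Poisson
variables with means $\mu_j=-\log|I_j|$, and let $Z$ be their sum. Write $\E_x$
for the expectation conditional on the event that $Z_j=0$ exactly for those $j$
with $x^{(j)}\in I_j$. If $x\notin B$, then $Z\ge1$ on this event, so
$\E_x\theta(Z)\le0$. It remains to show that $\E_x\theta(Z)$ has the form of $F(x,B)$.

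The value of $\E_x(1+\xi)^{Z_j}$ is $1$ if $x^{(j)}\in I_j$, and it is
$(\e^{\mu_j\xi}-|I_j|)/(1-|I_j|)$ otherwise. In both cases it equals
\[
 \e^{\mu_j\xi}\Big(1+\big(\one_{I_j}(x^{(j)})-|I_j|\big)\sum_{l\ge1}w_l(I_j)\xi^l\Big),
\]
because the series sums to $(\e^{-\mu_j\xi}-1)/(1-|I_j|)$ when $|I_j|<1$.
Multiply these identities over $j$. The coefficient of $\xi^i$ in the product is
$\E_x\binom Zi$. Writing $\theta(y)=\sum_{i\le k}\theta_i\binom yi$, we obtain
the constant term $\sum_i\theta_iL^i/i!=\E\,\theta(Y_L)$ and the other terms of $F$, with
\[
 \beta_{\mathbf l}(L)=\frac1{s!}\sum_{i=|\mathbf l|}^k
 \theta_i\frac{L^{i-|\mathbf l|}}{(i-|\mathbf l|)!},\qquad|\mathbf l|=l_1+\dots+l_s .\qedhere
\]
\end{proof}

Next we separate the point from the box. Most sides of a large box have both
endpoints near the boundary, and the following weights exploit this. For a
dyadic interval $J\subseteq[0,1)$ with $|J|\ge2/M$, let $\chi_J$ be the Haar
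function with values $\pm|J|^{-1/2}$ on the two halves of $J$, and set
\[
 \varphi_J:=\omega_J\chi_J,\qquad
 \omega_J^2:=\frac{|J|}{1/d+|J|+\dist(J,\{0,1\})}\le1 .
\]

\begin{lem}\label{lem:haar}
For $y\in[0,1)$ we have
\[
 \sum_J\varphi_J(y)^2\le\frac{\log_2M}{1/d+\min\{y,1-y\}} .
\]
Every side $I$ of a grid box has an expansion $\one_I-|I|=\sum_J\alpha_J(I)\varphi_J$ with
\[
 \sum_J\alpha_J(I)^2\le4\log_2(M)\,(1/d+1-|I|).
\]
\end{lem}

\begin{proof}
There are $\log_2M$ intervals $J$ containing $y$, and each satisfies
$|J|+\dist(J,\{0,1\})\ge\min\{y,1-y\}$. This is the first bound.

The expansion holds with $\alpha_J(I)=\ip{\one_I}{\chi_J}/\omega_J$. For
$I=[a,b)$, write $\one_I=1-\one_{[0,a)}-\one_{[b,1)}$. The product
$\ip{\one_{[0,a)}}{\chi_J}$ vanishes unless $a$ is interior to $J$, which happens
for at most $\log_2M$ intervals. For these,
\[
 \frac{\ip{\one_{[0,a)}}{\chi_J}^2}{\omega_J^2}
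 \le\frac{\min\{a,|J|\}^2}{|J|^2}\Big(\frac1d+|J|+a\Big)\le\frac1d+2a .
\]
The same holds for $[b,1)$ with $1-b$ in place of $a$. Since $a+1-b=1-|I|$, the
second bound follows.
\end{proof}

Let $D=d(M-1)$ and define vectors in $\R^D$ by
\[
 \varphi(x):=\big(\varphi_J(x^{(j)})\big)_{j,J},\qquad
 g_l(B):=\big(w_l(I_j)\alpha_J(I_j)\big)_{j,J}\quad(l\le k).
\]
Let $W_s(x)$ be the symmetric tensor obtained from $\varphi(x)^{\otimes s}$ by
setting to zero all entries in which some coordinate $j$ occurs more than once.
With $T_s:=\frac1n\sum_iW_s(x_i)$, we have
\begin{equation}\label{eq:average}
 \frac1n\sum_{i=1}^nF(x_i,B)=\E\,\theta(Y_L)+
 \sum_{\mathbf l}\beta_{\mathbf l}(L)\,\ip{T_s}{g_{l_1}(B)\otimes\dots\otimes g_{l_s}(B)} .
\end{equation}

\subsubsection{A spectral criterion}

Let $W^{a,b}(x)$ be $W_{a+b}(x)$ arranged as a $D^a\times D^b$ matrix. For
$1\le s\le\max\{1,k-1\}$, put
\[
 A_s:=\frac1n\sum_{i=1}^nW^{\lfloor s/2\rfloor,\lceil s/2\rceil}(x_i).
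\]
If $k\ge3$, the tensor $T_k$ needs the Cauchy--Schwarz argument that is customary
for odd orders, see \cite{AOW15,BM16}. For $a\in[D]$, let $V_a(x)$ be the
symmetric $D^h\times D^h$ matrix obtained by fixing the first index of $W_k(x)$ to be $a$. Set
\[
 P:=\frac1{n^2}\sum_{i}W^{1,2h}(x_i)^\top W^{1,2h}(x_i),\qquad
 Q:=\frac1{n^2}\sum_{i\ne i'}\sum_aV_a(x_i)\otimes V_a(x_{i'}).
\]
For $k=1$ put $P=Q=0$. Finally, let
\[
 \Lambda:=4(1+L_*)^{2k+1}\log_2M,\qquad
 \beta_*:=1+\max_{0\le L\le L_*}\sum_{\mathbf l}|\beta_{\mathbf l}(L)|,\qquad
 \eta:=\frac{\gamma}{2\beta_*\Lambda^k}.
\]

\begin{lem}\label{lem:criterion}
If $\|A_s\|\le\eta$ for all the above $s$ and $\|P\|+\|Q\|\le\eta^2$, then there
is a certificate of order $k$ for the bound $\eps$.
\end{lem}

\begin{proof}
Let $\Sigma_r$ be the cone of functions on $\Gamma_\eps$ that are finite sums of
terms $cs^2$, where $s$ has order at most $r$ and $c$ is a nonnegative function
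of the multiset of side lengths. Such a $c$ is an axiom at every point. Also,
$\Sigma_r\Sigma_{r'}\subseteq\Sigma_{r+r'}$. Write $f\preceq f'$ if $f'-f\in\Sigma_k$.

Let $g$ be one of the $g_l$, and let $g^{(j)}$ be its block for coordinate $j$.
With $\Lambda'=\Lambda/(1+L_*)$,
\[
 \Lambda-\|g\|^2=\Lambda'\Big(L_*-\sum_j(1-|I_j|)\Big)
 +\sum_j\Big(\Lambda'\big(1/d+1-|I_j|\big)-\|g^{(j)}\|^2\Big).
\]
On $\Gamma_\eps$ the first term is nonnegative, as $1-|I_j|\le-\log|I_j|$. By
Lemma~\ref{lem:haar}, each further term is a nonnegative function of one side,
and hence a square of order one. So $\|g\|^2$ and $\Lambda-\|g\|^2$ lie in
$\Sigma_1$. Telescoping gives $\|u\|^2\preceq\Lambda^k$ for every tensor product
$u$ of at most $k$ vectors $g_l$. For two such products $u,v$ and a matrix $A$,
the quadratic form $\frac12\|A\|(\|u\|^2+\|v\|^2)\mp\ip u{Av}$ is a sum of squares
of linear forms in the entries of $u$ and $v$. Therefore
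\begin{equation}\label{eq:bilinear}
 \pm\ip u{Av}\preceq\|A\|\Lambda^k .
\end{equation}

We claim that $\pm\ip{T_s}{g_{l_1}\otimes\dots\otimes g_{l_s}}\preceq\eta\Lambda^k$
for all $\mathbf l$. For $s\le\max\{1,k-1\}$ this is \eqref{eq:bilinear} with
$A=A_s$. For $s=k\ge3$, write the tensor product as $g\otimes u\otimes v$, where
$u$ and $v$ have $h$ factors each. The inner product equals $\ip gy$ with
$y_a=\frac1n\sum_i\ip u{V_a(x_i)v}$. Separating $i=i'$ from $i\ne i'$ and using
\eqref{eq:bilinear}, we get
\[
 \|y\|^2=\ip{u\otimes v}{P(u\otimes v)}+\ip{u\otimes u}{Q(v\otimes v)}
 \preceq\eta^2\Lambda^k .
\]
Since $\|\eta g\mp y\|^2\in\Sigma_k$, it follows that
$\pm\ip gy\preceq\frac\eta2\|g\|^2+\frac1{2\eta}\|y\|^2\preceq\eta\Lambda^k$.

Now split each $\beta_{\mathbf l}(L)$ in \eqref{eq:average} into its positive and
negative parts. The claim and \eqref{eq:gamma} show that
$\sigma:=\frac1n\sum_iF(x_i,\cdot)-\gamma/2$ belongs to $\Sigma_k$. By
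Lemma~\ref{lem:axiom}, the identity
\[
 \frac2\gamma\Big(\sigma+\frac1n\sum_{i=1}^n\big(-F(x_i,\cdot)\big)\Big)=-1
\]
is a certificate of order $k$.
\end{proof}

\subsubsection{Random points satisfy the criterion}

We use the following moment inequality. It is \cite[Theorem~A.1]{CGT12} after
symmetrization and self-adjoint dilation. For independent centered
$D_1\times D_2$ matrices $Z_i$ and $\nu\ge2$,
\begin{equation}\label{eq:rosenthal}
 \Big(\E\Big\|\sum_iZ_i\Big\|^\nu\Big)^{1/\nu}\le C\big(\nu+\log(D_1+D_2)\big)
 \Big(\sqrt v+\big(\E\max_i\|Z_i\|^\nu\big)^{1/\nu}\Big),
\end{equation}
where $C$ is an absolute constant and
$v=\max\{\|\sum_i\E Z_iZ_i^\top\|,\|\sum_i\E Z_i^\top Z_i\|\}$.

\begin{lem}\label{lem:norms}
For $x_i=X_i$ and $n$ as in Theorem~\ref{thm:main}, there is a $\delta>0$ such
that, with high probability, all the matrices $A_s$, $P$ and $Q$ have norm at most $d^{-\delta}$.
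\end{lem}

\begin{proof}
For a random variable $Z\ge0$, write $Z\prec a$ if
$(\E Z^\nu)^{1/\nu}\le d^{o(1)}a$ for every fixed $\nu$. Such bounds can be added
and multiplied. They also pass to the maximum of polynomially many identically
distributed variables, as one sees by taking $\nu$ large.

Let $X$ be uniform. By Lemma~\ref{lem:haar}, $\|\varphi(X)\|^2$ is a sum of $d$
independent terms with values in $[0,d\log_2M]$ and mean $O(\log^2d)$. Hence
$\tau:=\E\|\varphi(X)\|^2=O(d\log^2d)$, and the scalar case of
\eqref{eq:rosenthal} gives $\|\varphi(X)\|^2\prec d$. In particular, the Euclidean
norm of $W_s(X)$ is $\prec d^{s/2}$.

For $a+b\ge1$ the matrix $W^{a,b}(X)$ is centered, and
\begin{equation}\label{eq:second}
 \big\|\E\,W^{a,b}(X)W^{a,b}(X)^\top\big\|\le a!\,\tau^b .
\end{equation}
Indeed, the coordinates of $X$ are independent, and the $\varphi_J$ are centered
and orthogonal with norm at most one. So an entry of this expectation vanishes
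unless its two multi-indices are permutations of each other, and then it lies in
$[0,\tau^b]$. For $a\le b$ with $d^a\le n$, \eqref{eq:rosenthal} now gives,
uniformly in $E\subseteq[n]$,
\begin{equation}\label{eq:flat}
 \Big\|\sum_{i\in E}W^{a,b}(X_i)\Big\|\prec(nd^b)^{1/2}+d^{(a+b)/2}\le2(nd^b)^{1/2}.
\end{equation}
Thus $\|A_s\|\prec(d^{\max\{1,h\}}/n)^{1/2}$.

Let $k\ge3$. We have $n^2P=Z^\top Z$ for $Z=\sum_ie_i\otimes W^{1,2h}(X_i)$, where
the $e_i$ are the unit vectors of $\R^n$. By \eqref{eq:second}, this sum has
$v\le\max\{\tau^{2h},(2h)!\,n\tau\}$. So $\|Z\|\prec(nd)^{1/2}+d^{k/2}$, and
\[
 \|P\|\prec d/n+d^k/n^2 .
\]

For $Q$ we first note that fixed symmetric matrices $U_a$ satisfy
\begin{equation}\label{eq:tensorvar}
 \Big\|\E\Big(\sum_aV_a(X)\otimes U_a\Big)^2\Big\|
 \le(h+1)!\,\tau^h\,\Big\|\sum_aU_a^2\Big\| .
\end{equation}
To see this, observe that $(G_{ab})_{a,b}\mapsto\sum_{a,b}G_{ab}\otimes U_aU_b$
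maps positive semidefinite block matrices to positive semidefinite matrices. The
block matrix $(\E V_a(X)V_b(X))_{a,b}$ is at most $(h+1)!\,\tau^h$ times the
identity, by \eqref{eq:second} for $W^{h+1,h}$.

Put $H(x,x')=\sum_aV_a(x)\otimes V_a(x')$. The matrix $n^2Q$ is four times the
average, over all $E\subseteq[n]$, of
\[
 \sum_{i\in E}Z_i,\qquad\text{where } Z_i:=\sum_{i'\notin E}H(X_i,X_{i'}).
\]
By Minkowski's inequality it suffices to treat a fixed $E$. Cauchy--Schwarz gives
$\|H(x,x')\|\le\|\varphi(x)\|^k\|\varphi(x')\|^k$. Conditional on $X_i$, the
terms of $Z_i$ are independent and centered. By \eqref{eq:tensorvar} with the
tensor factors exchanged, they have
$v\le n(h+1)!\,\tau^h\|\varphi(X_i)\|^{2k}$. Since $n\ge d^{k/2}\ge d^h$ for large $d$,
\[
 \|Z_i\|\prec(nd^{h+k})^{1/2}+d^k\le2nd^{k/2}.
\]
Conditional on $(X_{i'})_{i'\notin E}$, the $Z_i$ are in turn independent and
centered. Apply \eqref{eq:tensorvar} with $U_a=\sum_{i'\notin E}V_a(X_{i'})$. By \eqref{eq:flat},
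\[
 \Big\|\sum_aU_a^2\Big\|=\Big\|\sum_{i'\notin E}W^{h,h+1}(X_{i'})\Big\|^2\prec nd^{h+1},
\]
so this time $v\prec n^2d^k$. Another application of \eqref{eq:rosenthal} yields
$\|Q\|\prec d^{k/2}/n$.

As $\kappa>\max\{1,k/2\}$, all the bounds obtained are negative powers of $d$.
Markov's inequality completes the proof.
\end{proof}

Since $\eta$ is of order $(\log d)^{-k}$, Lemmas~\ref{lem:criterion}
and~\ref{lem:norms} give the upper bound in Theorem~\ref{thm:main}(a).

For part (b), carry out the construction with some $\eps'$ satisfying
$\e^{-L_m}<\eps'<\min\{\eps,1\}$. The test rejects if $\eps'+2/d>\eps$ or if some
coordinate equals one. Otherwise it forms $A_s$, $P$ and $Q$. These matrices have
size $d^{O(m)}$ and depend only on the first $\log_2M$ digits of each coordinate.
The test computes their norms up to an error $\eta^2/10$ and accepts if this
confirms the hypothesis of Lemma~\ref{lem:criterion}. By \eqref{eq:sound} it
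accepts only sets of dispersion at most $\eps$. By Lemma~\ref{lem:norms} it
accepts random points with high probability.

\subsection{The lower bound}

We construct a linear functional that is nonnegative on every term on the left
of \eqref{eq:cert} and takes the value one on the constant $1$. First we treat a
single point, then we combine many constraints, and finally we return to boxes.

\subsubsection{A single constraint}

\begin{lem}\label{lem:single}
Let $L>L_m$, let $q$ be a sufficiently large integer, and let $K=\lfloor qL\rfloor$.
There is a distribution on $[q]^K$ under which any $2m$ coordinates are
independent and uniform, and almost surely some coordinate equals $1$.
\end{lem}

\begin{proof}
Let $Z$ be binomial with parameters $K$ and $1/q$. We claim that some random
variable $Z'$ with values in $[K]$ has the same first $2m$ moments. Suppose this
fails for infinitely many $q$. By separation of convex sets, there are then
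polynomials $\theta_q$ of degree at most $2m$ with $\theta_q\le0$ on $[K]$ and
$\E\,\theta_q(Z)>0$. Normalize their coefficient vectors and pass to a convergent
subsequence. The limit is a sieve polynomial $\theta\ne0$. The moments of $Z$
tend to those of $Y_L$, so $\E\,\theta(Y_L)\ge0$. This contradicts Lemma~\ref{lem:sieve}.

Put the symbol $1$ on a uniformly chosen set of $Z'$ coordinates, and independent
uniform symbols from $\{2,\dots,q\}$ elsewhere. Any $j\le2m$ given coordinates
all equal $1$ with probability $\E\binom{Z'}j/\binom Kj=q^{-j}$. By
inclusion--exclusion, the marginals on $2m$ coordinates are uniform.
\end{proof}

\subsubsection{Many constraints}

The next lemma is a version of the main theorem of \cite{KMOW17}, which builds
on \cite{BGMT12,BCK15}. We give a self-contained proof, a shortened form of their
orthogonalization argument, because our $K$ and $q$ grow with $d$. The order of
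a function on $[q]^N$ is defined as before, with variables in place of sides.
For sets $S_1,\dots,S_n$ and $J\subseteq[n]$, write $S_J=\bigcup_{i\in J}S_i$.

\begin{lem}\label{lem:functional}
Let $t\ge3$ and $K\ge2$ be integers, let $R\ge2$ and $0<\zeta\le1$, and put
$u=\lfloor\zeta^2R/(4K)\rfloor$. Let $S_1,\dots,S_n$ be $K$-element subsets of $[N]$ with
\begin{equation}\label{eq:expansion}
 (t/2-K)|J|+|S_J|\ge\zeta|J|\qquad\text{whenever } |J|\le R .
\end{equation}
Let $\rho_i$ be a probability density with respect to the uniform measure on
$[q]^N$ that depends only on the variables in $S_i$ and has uniform marginals on
any $t-1$ variables. Then there is a linear functional $\pE$ on the functions of
order at most $2u$ such that
\begin{enumerate}
\item[(i)] $\pE\,1=1$;
\item[(ii)] $\pE f=0$ if $f$ depends on at most $2u$ variables and $f\rho_i=0$ for some $i$;
\item[(iii)] $\pE\,s^2\ge0$ if $s$ has order at most $u$.
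\end{enumerate}
\end{lem}

\begin{proof}
Here $\E$ is the uniform average on $[q]^N$, and $\rho_J=\prod_{i\in J}\rho_i$.
Say that $J$ is \emph{tied to} $A\subseteq[N]$ if each $i\in J$ has at least $t$
elements of $S_i$ in $A\cup S_{J\setminus\{i\}}$.

\emph{Step 1: a counting inequality.} If $J$ is tied to $V\cup A$ and
$b=\sum_{i\in J}|S_i\cap V|$, then
\begin{equation}\label{eq:count}
 (t/2-K)|J|+|S_J\setminus V|\le\tfrac12\big(|A\setminus V|-b\big).
\end{equation}
Indeed, let $n_1$ count the variables outside $V\cup A$ that lie in exactly one
$S_i$ with $i\in J$. Being tied gives $K|J|\ge t|J|+n_1$. Counting incidences
gives $K|J|\ge b+2|S_J\setminus V|-n_1-|A\setminus V|$. Add the two inequalities.

\emph{Step 2: the functional.} Let $|A|\le\zeta R/2$. By \eqref{eq:expansion} and
\eqref{eq:count} with $V=\emptyset$, a set of size at most $R$ that is tied to
$A$ has size at most $R/4$. A union of tied sets is tied, so there is a largest
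such set $J(A)$. It increases with $A$, and $J(\emptyset)=\emptyset$. If $f$
depends only on $A$, then
\begin{equation}\label{eq:peel}
 \E[f\rho_J]=\E[f\rho_{J(A)}]\qquad\text{for } J\supseteq J(A),\ |J|\le R .
\end{equation}
For if $J\ne J(A)$, then $J$ is not tied to $A$. So some $i\in J\setminus J(A)$
has fewer than $t$ variables in $A\cup S_{J\setminus\{i\}}$. Averaging over its
other variables removes the factor $\rho_i$, and we can repeat the argument.

Set $\pE f:=\E[f\rho_{J(A)}]$. By \eqref{eq:peel}, this value is unchanged when
$A$ is enlarged. Using it on a tensor product basis, built from a univariate
basis that contains the constant $1$, we obtain a linear functional on the
functions of order at most $\zeta R/2$ that obeys the same formula. Note that
$2u\le\zeta R/2$. Property (i) is clear, and (ii) follows from \eqref{eq:peel}
with $J=J(A)\cup\{i\}$. On the functions of one fixed set of at most $\zeta R/2$
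variables, $\pE$ is a true expectation.

\emph{Step 3: closed sets.} Given $A$ with $|A|\le u$, choose $J_0$ maximal under
inclusion among the sets $J$ with $|J|\le R$ and
\begin{equation}\label{eq:closed}
 (t/2-K)|J|+|A\cup S_J|\le|A| .
\end{equation}
The empty set qualifies, and \eqref{eq:expansion} gives $|J_0|\le u/\zeta\le R/4$.
We call every set $V=A\cup S_{J_0}$ that arises in this way \emph{closed}. It has
the following property.

\smallskip\noindent
$(*)$ \emph{If $g$ depends only on $A'$, where $|A'|\le u$ and $A'\not\subseteq V$,
then there is a $g'$ depending on fewer than $|A'|$ variables, all in $V$, such
that $\pE[fg]=\pE[fg']$ for every $f$ depending only on $V$.}
\smallskip

To prove it, let $A'$ first be any set with $|A'|\le u$. Then
$|V\cup A'|\le2u+Ku/\zeta\le\zeta R/2$. Since $S_{J_0}\subseteq V$, the set
$J_1=J(V\cup A')\setminus J_0$ is tied to $V\cup A'$. Let
$b=\sum_{i\in J_1}|S_i\cap V|$. By \eqref{eq:count}, passing from $J_0$ to
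$J_0\cup J_1$ increases the left-hand side of \eqref{eq:closed} by at most
$(|A'\setminus V|-b)/2$. Maximality forces $J_1=\emptyset$ or $b<|A'\setminus V|$.

For $A'=\emptyset$ this shows $J(V)\subseteq J_0$. For $A'\not\subseteq V$ it shows
$b<|A'\setminus V|$ in either case. Let $g'$ be the average of $g\rho_{J_1}$ over
the variables outside $V$. It depends on at most $|A'\cap V|+b<|A'|$ variables,
and \eqref{eq:peel} gives
\[
 \pE[fg]=\E[fg\rho_{J_0}\rho_{J_1}]=\E[fg'\rho_{J_0}]=\pE[fg'] .
\]

\emph{Step 4: positivity.} Let $\mathcal F_a$ be the space of functions of order at
most $a$, and write $\ip fg=\pE[fg]$. We show by induction that this form is
positive semidefinite on $\mathcal F_a$ for $a\le\min\{u,N\}$. The case $a=0$ is (i).
Let $s=\sum_{|A|=a}f_A$, where $f_A$ depends only on $A$.

For a closed $V\supseteq A$, the form is positive semidefinite on the functions
of $V$. Let $f_A^V$ be $f_A$ minus an orthogonal projection onto the functions of
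order at most $a-1$ in the variables $V$. By $(*)$, the function $f_A^V$ is
orthogonal to all of $\mathcal F_{a-1}$, and also to every $f_{A'}$ with
$A'\not\subseteq V$. Hence
\[
 G_{AA'}:=\ip{f_A^V}{f_{A'}^{V'}}=\ip{f_A^V}{f_{A'}}=\ip{f_A}{f_{A'}^{V'}}
\]
does not depend on the closed sets $V\supseteq A$ and $V'\supseteq A'$. Moreover,
if $G_{AA'}\ne0$, then every closed set that contains $A$ contains $A'$.

Consider the graph whose edges are the nonzero entries of $G$. All sets in one
connected component lie in a single closed set $V$. Using this $V$ for all of
them shows that the corresponding block of $G$ is a Gram matrix for a true
expectation. So $G$ is positive semidefinite. Finally, choose a closed
$V(A)\supseteq A$ for each $A$. Then $s=s_0+\sum_Af_A^{V(A)}$ with
$s_0\in\mathcal F_{a-1}$, and
\[
 \ip ss=\ip{s_0}{s_0}+\sum_{A,A'}G_{AA'}\ge0 .\qedhere
\]
\end{proof}

\subsubsection{From points to constraints}

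Put $t=2m+1$, $\zeta=(t/2-\kappa)/2\in(0,1)$ and $\beta=t/2-\zeta>\kappa$. Choose
$c>0$ with $(1-2c)\beta>\kappa$. The following lemma completes the proof of
Theorem~\ref{thm:main}.

\begin{lem}
Fix $\eps<\e^{-L_m}$. With high probability, $X_1,\dots,X_n$ have no certificate
of order $r\le d^c$ for the bound $\eps$.
\end{lem}

\begin{proof}
Choose $L_m<L<L'<\log(1/\eps)$ and set
\[
 q=\lceil\log^2d\rceil,\quad K=\lfloor qL\rfloor,\quad N=\lfloor d/q\rfloor,\quad
 p=\frac{\lceil ML'/N\rceil}M,\quad R=d^{2c}.
\]
Arrange $Nq$ of the coordinates in $N$ groups of size $q$, and label them by
$(v,a)\in[N]\times[q]$. For $z\in[q]^N$, let $B_z$ have the side $[0,1-p)$ in the
coordinates $(v,z_v)$ and the side $[0,1)$ in all others. Its volume $(1-p)^N$
tends to $\e^{-L'}$, so $B_z\in\Gamma_\eps$ for large $d$.

Call a coordinate of $X_i$ \emph{marked} if it is at least $1-p$. The number of
groups with a mark and the number of groups with exactly one mark are both
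binomial with mean $(1+o(1))qL'$. Chernoff's bound shows that, outside an event of
probability $n\e^{-\Omega(q)}=o(1)$, each point has at most $2qL'$ groups of the
first kind and at least $K$ of the second. Let $S_i$ be a uniformly chosen set of
$K$ groups in which $X_i$ has exactly one mark. If there are too few, choose
$S_i$ uniformly among all $K$-element subsets of $[N]$. By symmetry,
$S_1,\dots,S_n$ are independent and uniformly distributed.

We check \eqref{eq:expansion}. Fix $J$ of size $j\le R$ and reveal the $Kj$
elements of its sets one at a time. Each repeats an earlier element with
conditional probability at most $2Kj/N$. A violation requires at least
$b=\lceil\beta j\rceil\ge j$ repetitions. For large $d$, this has probability at most
\[
 \binom{Kj}{b}\Big(\frac{2Kj}N\Big)^b\le\Big(\frac{2\e K^2R}N\Big)^{\beta j}.
\]
Since $n(2\e K^2R/N)^\beta=d^{\kappa-(1-2c)\beta+o(1)}\to0$, a union bound over
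all nonempty $J$ proves \eqref{eq:expansion} with high probability.

Fix an outcome with these properties. Let $\rho_i$ be the density from
Lemma~\ref{lem:single} on the variables $S_i$, with the symbols in each group
permuted so that $1$ becomes the marked coordinate. Then $\rho_i(z)>0$ implies
$X_i\notin B_z$. Lemma~\ref{lem:functional} gives a functional $\pE$ with
$u=d^{2c-o(1)}\ge r+2qL'$.

Suppose that \eqref{eq:cert} holds, and restrict it to the boxes $B_z$. Each $s_l$
becomes a function of order at most $r$ in $z$. An axiom $f$ at $X_i$ becomes a
function of the number of $v$ for which $(v,z_v)$ is marked. So it depends on at
most $2qL'$ variables. Its negative part satisfies $f_-\rho_i=0$. By (ii) and
(iii) of Lemma~\ref{lem:functional},
\[
 \pE[fs_l^2]=\pE\big[(\sqrt{f_+}\,s_l)^2\big]-\pE[f_-s_l^2]\ge0 .
\]
Applying $\pE$ to \eqref{eq:cert} gives $-1\ge0$, a contradiction.
\end{proof}

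\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We hide a large empty box in a point set that looks uniform. One use of the
generator can force every point to have a large coordinate in a secret half of
$[d]$. This would give too small a box, so we repeat the step inside the secret set.

\begin{lem}\label{lem:plant}
Assume Hypothesis G. Let $\kappa>1$, $\eta>0$, $0<\delta<1$ and
$n=\lfloor d^\kappa\rfloor$. There are random points $X_1',\dots,X_n'$ in $[0,1)^d$ such that
\begin{enumerate}
\item[(i)] with high probability they miss a box $\prod_j[0,b_j)$ of volume larger than $d^{-\eta}$;
\item[(ii)] the acceptance probabilities of any polynomial-time algorithm on
$X_1',\dots,X_n'$ and on $X_1,\dots,X_n$ differ by at most $\delta+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $r\in\N$ with $2^r>2(\kappa+1)/\eta$. Take $k$ and $P$ from Hypothesis G for
the parameters $\kappa+2$ and $\delta/r$. Clearly $P$ is not constant. Let $d$ be
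large, and let $p$ be the power of two with $(\kappa+1)\log d\le pd<2(\kappa+1)\log d$.

A set $U\subseteq[d]$ produces a point as follows. Its coordinates are
independent, uniform on $[1-p,1)$ for $j\in U$ and uniform on $[0,1-p)$ otherwise.
We start with independent sets $U_1,\dots,U_n$ that contain each element
independently with probability $p$. They produce independent uniform points.

Let $S_0=[d]$. In round $\ell=1,\dots,r$ we draw a uniform $z\in\{0,1\}^{S_{\ell-1}}$
and let $S_\ell$ be its support. Then, independently for each $i$, we replace
$U_i\cap S_{\ell-1}$ by a new subset of $S_{\ell-1}$ of the same size $a$. To
choose it, read $d$ fresh labelled tuples $(T,P(z_T))$, where $T$ is a uniform
$k$-tuple of distinct elements of $S_{\ell-1}$. Keep a tuple if its label differs
from $P(0,\dots,0)$ and it is disjoint from those already kept. Stop when
$\lfloor a/k\rfloor$ tuples are kept, and fill their union up to size $a$ with
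uniformly chosen further elements. If the list runs out first, or if
$|S_{\ell-1}|<k$, take a uniform subset of size $a$ instead. Let
$X_1',\dots,X_n'$ be produced by the sets after round $r$.

With high probability, $|S_\ell|=(1+o(1))2^{-\ell}d$ for all $\ell\le r$. Also,
with high probability $k^r\le|U_i|\le\log^2d$ for all $i$, since this fails for a
given $i$ with probability at most $d^{-\kappa-1+o(1)}$. Under these conditions,
each tuple read is kept with conditional probability bounded away from zero. So
the probability that some list runs out is at most $rn\e^{-\Omega(d)}$. Every
kept tuple meets $S_\ell$, because of its label. By induction,
$|U_i\cap S_\ell|\ge k^{r-\ell}$ after round $\ell$. In the end every $U_i$ meets
$S_r$. The box with sides $[0,1-p)$ for $j\in S_r$ and $[0,1)$ otherwise is then
empty, and its volume is
\[
 (1-p)^{|S_r|}\ge d^{-2(\kappa+1)2^{-r}-o(1)}>d^{-\eta}.
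\]
This proves (i).

For (ii), we compare the points produced before and after round $\ell$. Condition
on $S_0,\dots,S_{\ell-1}$. Before the round, the sets $U_i$ are independent, and
the law of each is invariant under permutations of $S_{\ell-1}$. This holds
because such permutations preserve $S_0,\dots,S_{\ell-1}$ and hence all earlier
labels. Now run the round with independent fair bits as labels. The replacement
is then a uniform subset of size $a$, again by symmetry. So the joint law of the
$U_i$ does not change.

The round uses $z$ only through the labelled tuples. Given a list of $nd$ such
tuples, we can therefore simulate the first $\ell-1$ rounds, run round $\ell$ with
this list, produce the points, and run the algorithm. True labels give the points
after the round, and random labels give the points before it. The simulation takes
polynomial time, up to negligible sampling errors, since only polynomially many
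digits are read.

Outside an event of probability $o(1)$ we have $N:=|S_{\ell-1}|\ge2^{-\ell}d$, and
then $nd\le N^{\kappa+2}$. Fixing the best such $S_0,\dots,S_{\ell-1}$ and the best
auxiliary random bits turns the simulation into a circuit of size polynomial in
$N$. By Hypothesis G, the round changes the acceptance probability by at most
$\delta/r+o(1)$. Summing over the $r$ rounds gives (ii).
\end{proof}

By (i), a test as in Theorem~\ref{thm:hard} accepts $X_1',\dots,X_n'$ with
probability $o(1)$. By (ii), it accepts $X_1,\dots,X_n$ with probability at most
$\delta+o(1)$. Since $\delta$ is arbitrary, the theorem follows.

\section{Notes and remarks}\label{sec:notes}

Both lower bounds use only boxes anchored at the origin. Hence
Theorem~\ref{thm:main}(a) holds with the same limit if $\Gamma_\eps$ is restricted
to anchored boxes. The volume of an empty anchored box is also a lower bound for
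the star discrepancy and for the dispersion on the torus. So, under Hypothesis G,
Theorem~\ref{thm:hard} holds for these two quantities as well.

The weights in Lemma~\ref{lem:haar} rely on the boundary of the cube. On the
torus, the short arc missing from a side can lie anywhere. We do not know the
analogue of Corollary~\ref{cor:inverse} for periodic boxes, and its exponents may
be larger.

The lower bound in Theorem~\ref{thm:main} applies in particular to the Lasserre
hierarchy of the integer program from the introduction. The matching upper bound
uses one explicit additional inequality per point, namely that of
Lemma~\ref{lem:axiom}. We do not claim that the hierarchy reaches $\e^{-L_m}$ at a
constant level without these inequalities. The behavior at half-integer $\kappa$
is also left open.

Our results concern uniform samples. They do not obstruct constructions whose
dispersion is known by design, such as those in \cite{UV22}.

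Finally, Theorem~\ref{thm:hard} excludes bounds $d^{-\eta}$ but not constant
bounds. We conjecture that, for $n$ as in Theorem~\ref{thm:main}, no
polynomial-time test verifies a fixed bound below $\e^{-L_m}$ with high
probability. The test in Theorem~\ref{thm:main}(b) would then be optimal among
all efficient algorithms.

\end{document}
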